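\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}\def\One{\mathbf 1}
\def\cL{\mathcal L}\def\cP{\mathcal P}\def\cR{\mathcal R}\def\cM{\mathcal M}\def\cH{\mathcal H}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{When Versus Where: The Exact Cost of Unknown Spatial Structure in Dating a High-Dimensional Break}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Two-Way MOSUM estimates both when a break occurs and where it occurs. We ask how much of the second answer is needed for the first. For a Gaussian panel whose jump vector lies in an arbitrary known set, we determine the minimax exponent of the probability of misdating the break, constant included. If all admissible jumps have length $\delta$, the probability of missing the date by more than $r$ is $\exp\{-(2r+1)(\delta^2-\cR+o(\delta^2))/8\}$, where $\cR$ is the minimax quadratic risk for estimating the jump when the date is known. This holds wherever $\cR$ is asymptotically continuous in the sample size, and it follows from non-asymptotic bounds that are free of the dimension. The exponent is attained by aggregating contrasts with a single convex function. As applications, we show that the neighborhood norm of the Two-Way MOSUM is an exactly efficient aggregation for one strong cluster, and we find a three-phase law for breaks that affect many clusters.
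\end{abstract}

\section{Introduction}

A break in a large panel, such as a regional outbreak or a shock to one sector of a market, has a date and a place. Li, Chen, Wang and Wu (2022) estimate both with their Two-Way MOSUM, which aggregates moving sums over each of $S$ spatial neighborhoods and maximizes over neighborhoods and time. For windows of width $h$, neighborhoods of size about $L$ and a jump of length $\delta$, their Proposition 1 bounds the dating error by
\begin{equation}\label{eq_source}
O_{\PP}\Big\{\frac{\log^2(nS)}{\delta^2}\Big(1+\frac{L}{h\delta^2}\Big)\Big\}.
\end{equation}
The same proposition bounds the spatial error separately, and the authors observe that the two normalized bounds have the same order. Their neighborhoods may overlap, and they suggest using complicated shapes. This raises a question about the problem itself. For an arbitrary family of neighborhoods, is there an exact relation between the best temporal precision and the best spatial precision?

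Dating has been studied one class of jumps at a time. Verzelen et al.\ (2023) treat scalar series. Korostelev and Lepski (2008), Bai (2010) and Wang and Shao (2023) treat dense jumps. Wang and Samworth (2018), Kaul et al.\ (2021) and Pilliat et al.\ (2023) treat sparse jumps, and Cai and Wang (2023) treat group-sparse ones. For general structures, Soh and Chandrasekaran (2017) denoise moving sums by convex optimization and obtain sufficient conditions from the denoising error. Addario-Berry et al.\ (2010) consider arbitrary families of sets, but for testing.

The closest work is by Reale, Price and Robertson (2026). For jumps with at most $s$ nonzero entries and $s,p/s\to\infty$, they show that the minimax probability of a wrong date has the exponent $\{\delta^2-2s\log(p/s)/t\}_+/8+o(\delta^2)$, where $t$ is an effective sample size. They use an explicit least favorable prior and an explicit soft-threshold score, both built for sparsity. The term subtracted from $\delta^2$ is also the minimax risk for estimating a sparse mean (Donoho et al., 1992). We show that this is an instance of a general law.

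The main obstacle is that an estimation risk is an expectation, while a dating exponent concerns exponentially small probabilities. For an arbitrary class there are no independent coordinates to provide concentration, and an estimator may owe its performance to rare events. We prove that a slight increase of the sample size removes this difficulty, and we then use duality to turn the estimator into a convex aggregation of the contrasts.

In summary, we give matching bounds on the minimax dating probability for every set of jumps and every tolerance that is small relative to the sample size (cf.\ Theorem \ref{thm_main}). We show that one convex aggregation always attains them (cf.\ Theorem \ref{thm_agg} and Proposition \ref{prop_date}). For a common jump on an unknown neighborhood, the fraction of the dating exponent that is lost equals the minimax spatial error per affected series (cf.\ Corollary \ref{cor_where}). We compute the exponent for one cluster and for many clusters (cf.\ Propositions \ref{prop_one} and \ref{prop_many}). Our errors are Gaussian and serially independent, which is more restrictive than in Li et al.\ (2022).

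\textit{Roadmap.} Section \ref{sec_single} treats one break with an arbitrary class of jumps. Section \ref{sec_nbd} specializes to spatial neighborhoods. Section \ref{sec_multi} covers multiple breaks and dependent errors. All proofs are in the Appendix.

\textit{Notation.} We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $x_+=\max(x,0)$. The vector $Z$ is $N(0,I_p)$ and independent of the parameters. The constants $C,c>0$ are absolute, and $C_\varepsilon$ depends only on $\varepsilon$. They may change from line to line. We write $a_n\gg b_n$ if $b_n/a_n\to0$.

\section{Dating a High-Dimensional Change Point}\label{sec_single}

We observe $p$-dimensional vectors
\begin{equation}\label{eq_model}
Y_i=\mu_0+\gamma\One_{i>\tau}+\epsilon_i,\qquad i=1,\ldots,n.
\end{equation}

\begin{assumption}[Model]\label{asm_model}
The errors $\epsilon_i$ are i.i.d.\ $N(0,I_p)$. The baseline $\mu_0\in\RR^p$ is arbitrary. The jump $\gamma$ belongs to a known nonempty set $\Gamma\subset\RR^p$. The date $\tau$ is an integer in $[h,n-h]$, where $h$ is an integer with $1\le h\le n/4$.
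\end{assumption}

For an integer tolerance $r\ge0$, put $d=2r+1$ and
\[
\cP_r=\inf_{\hat\tau}\sup_{\mu_0,\gamma,\tau}\PP(|\hat\tau-\tau|>r).
\]
Let $t_i=i(n-i)/n$ and $t=t_h$, so that $3h/4\le t\le h$. The contrast at date $i$ is
\[
V_i=\sqrt{t_i}\Big(\frac1{n-i}\sum_{l>i}Y_l-\frac1i\sum_{l\le i}Y_l\Big).
\]
At the true date, $V_\tau$ has the law of $\sqrt{t_\tau}\gamma+Z$. Thus $t$ is the smallest effective sample size.

\subsection{The Minimax Dating Exponent}

\begin{definition}[Visible energy]
For $T>0$ and a prior $\pi$ whose support is a compact subset of $\Gamma$, let
\[
J_\pi(T)=\EE\big|\EE(\gamma\mid\sqrt T\gamma+Z)\big|^2,\quad\gamma\sim\pi.
\]
The visible energy of $\Gamma$ is $J(T)=\inf_\pi J_\pi(T)$.
\end{definition}

For a fixed prior, $J_\pi$ is the familiar complement of the Bayes risk; see Guo et al.\ (2005). If $|\gamma|=\delta$ for all $\gamma\in\Gamma$, then Lemma \ref{lem_gain} gives
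\begin{equation}\label{eq_pyth}
J(T)=\delta^2-\cR(T),\qquad \cR(T)=\inf_{\hat\gamma}\sup_{\gamma\in\Gamma}\EE\big|\hat\gamma(\sqrt T\gamma+Z)-\gamma\big|^2.
\end{equation}

\begin{theorem}[Minimax dating probability]\label{thm_main}
Suppose that Assumption \ref{asm_model} holds. Let $0<\varepsilon\le1/2$ and $J_\pm=J((1\pm\varepsilon)t)$.
\begin{itemize}
\item[(i)] (Lower bound). If $d\le\varepsilon^2t/2$, then
\[
\cP_r\ge\tfrac12e^{-2/\varepsilon}\exp\{-(1+\varepsilon)dJ_+/8\}.
\]
\item[(ii)] (Upper bound). For every $r\ge0$,
\[
\cP_r\le C_\varepsilon\exp\{-(1-\varepsilon)dJ_-/8\}+C_\varepsilon\log(n/h)\exp(-hJ_-/C_\varepsilon).
\]
\end{itemize}
\end{theorem}

There is no condition on $\Gamma$, $p$ or the signal strength. In particular, $J$ may be a vanishing fraction of $|\gamma|^2$, as it is for weak dense signals. If $J_-$ and $J_+$ are bounded and of the same order, and $hJ_-\gg\log\log(n/h)$, the theorem shows that the minimax dating error has order $1/J(t)$. It gives the exact exponent in the following regime.

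\begin{assumption}[Asymptotic regime]\label{asm_regime}
Along a sequence of problems, $|\gamma|=\delta$ for all $\gamma\in\Gamma$, $d=o(h)$, $d\delta^2\to\infty$ and $h\delta^2\gg\log\log(n/h)$.
\end{assumption}

\begin{corollary}[Dating exponent and estimation risk]\label{cor_risk}
Under Assumptions \ref{asm_model} and \ref{asm_regime}, suppose that $\cR(ut)/\delta^2\to\varrho(u)$ for all $u$ near $1$, and that $\varrho$ is continuous at $1$. Then
\[
\frac{-\log\cP_r}{(2r+1)\delta^2/8}\to1-\varrho(1).
\]
\end{corollary}

A known jump has $\cR=0$, so the denominator is the oracle exponent. The corollary converts any sharp asymptotic formula for $\cR$ into a sharp dating exponent, away from the discontinuities of $\varrho$.

\subsection{An Optimal Aggregation of the Contrasts}

\begin{definition}[Aggregator]
An aggregator is an even, convex and $1$-Lipschitz function $\phi:\RR^p\to\RR$. Its response to $\gamma$ is $g_\gamma(\lambda)=\EE\phi(\lambda\gamma+Z)$.
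\end{definition}

The $\ell^2$ and $\ell^\infty$ norms are aggregators. The response is smooth, even and convex, hence nondecreasing on $[0,\infty)$. For every prior, conditioning on $\lambda\gamma+Z$ gives
\[
\int g_\gamma'(\lambda)\,\pi(d\gamma)=\EE\langle\nabla\phi(\lambda\gamma+Z),\gamma\rangle\le\sqrt{J_\pi(\lambda^2)}.
\]
So no aggregator has a slope above $\sqrt{J(\lambda^2)}$ uniformly over $\Gamma$. Our second main theorem shows that this limit is nearly attained.

\begin{theorem}[Optimal aggregator]\label{thm_agg}
There is an absolute constant $C_0$ with the following property. If $0<\eta\le1/4$ and $TJ(T)\ge C_0\eta^{-5}$, then some aggregator satisfies
\[
g_\gamma'(\lambda)\ge(1-2\eta)\sqrt{J(T)}\qquad\text{for all }\gamma\in\Gamma\text{ and }\lambda\ge(1+\eta)\sqrt T.
\]
\end{theorem}

Given an aggregator, let $Q_i=\phi(V_i)$ for $h\le i\le n-h$. We choose a window of $d$ dates so that the largest score outside it is as small as possible:
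\begin{equation}\label{eq_est}
\hat\tau\in\arg\min_{l\in\mathbb Z}\ \max\{Q_i:\ h\le i\le n-h,\ |i-l|>r\}.
\end{equation}
Here $\max\emptyset=-\infty$. For $r=0$, this is the maximizer of $Q_i$ whenever the maximizer is unique. Estimators tuned to a tolerance are known in scalar large-deviation theory; see Puhalskii and Spokoiny (1998).

\begin{proposition}[Dating by an aggregator]\label{prop_date}
Under Assumption \ref{asm_model}, let $0<\eta\le1/10$, $a>0$ and $\lambda_*=\sqrt{t_\tau}$. Suppose that
\begin{equation}\label{eq_secant}
g_\gamma(\lambda_*)-g_\gamma((1-\eta)\lambda_*)\ge\eta\lambda_*a.
\end{equation}
Then the estimator \eqref{eq_est} satisfies
\[
\PP(|\hat\tau-\tau|>r)\le C_\eta\exp\{-(1-8\eta)da^2/8\}+C\log(n/h)\exp(-c\eta^4ha^2).
\]
\end{proposition}

\begin{remark}[Comparison with Reale et al.\ (2026)]
The use of convex Lipschitz scores, and the comparison along the signal ray in the proof of Proposition \ref{prop_date}, are due to Reale et al.\ (2026, Section 4). Proposition \ref{prop_date} adds a joint bound for the two sides of the break, which yields the factor $2r+1$. The main new ingredients are Theorem \ref{thm_agg} and a lower bound valid for every prior. Their score is explicit and adapts to the sparsity. Our aggregator depends on $\Gamma$, $T$ and $\eta$. It is obtained by duality, and we make no claim that it can be computed efficiently.
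\end{remark}

\section{Dating with Spatial Neighborhoods}\label{sec_nbd}

Let $\cL_1,\ldots,\cL_S\subset\{1,\ldots,p\}$ be neighborhoods of size $L$. Unless stated otherwise, their shapes and overlaps are arbitrary.

\subsection{Temporal Versus Spatial Precision}

Suppose first that all series in one neighborhood jump by a known amount $\vartheta$. Then $\Gamma=\{\vartheta\One_{\cL_s}:1\le s\le S\}$ and $\delta^2=L\vartheta^2$. Based on $\sqrt T\vartheta\One_{\cL_s}+Z$, define the minimax spatial errors
\[
\cM(T)=\inf_{\hat q}\max_s\EE\sum_{j=1}^p(\hat q_j-\One_{j\in\cL_s})^2,\qquad
\cH(T)=\inf_{\hat\cL}\max_s\EE|\hat\cL\ominus\cL_s|.
\]
Here $\hat q$ takes values in $[0,1]^p$, $\hat\cL$ is a possibly randomized set, and $|\hat\cL\ominus\cL_s|$ is the size of the symmetric difference. The second loss is the one used by Li et al.\ (2022), and the first is its version for probabilistic answers.

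\begin{corollary}[When versus where]\label{cor_where}
Under Assumptions \ref{asm_model} and \ref{asm_regime}, suppose that $\cM(ut)/L$ converges for all $u$ near $1$ to a function that is continuous at $1$. Then
\[
\frac{-\log\cP_r}{(2r+1)L\vartheta^2/8}+\frac{\cM(t)}{L}\to1.
\]
In particular, the oracle exponent is attainable if and only if $\cH(t)=o(L)$.
\end{corollary}

\subsection{One Cluster with Arbitrary Jumps}

Now let $\Gamma$ consist of all vectors of length $\delta$ supported in some $\cL_s$. Maximizing the Two-Way statistic over $s$ is equivalent to using the aggregator
\[
\phi^\diamond(y)=\max_{1\le s\le S}\Big(\sum_{j\in\cL_s}y_j^2\Big)^{1/2}.
\]

\begin{proposition}[Efficiency of the neighborhood norm]\label{prop_one}
Under Assumption \ref{asm_model}, let $L\ge2$ and
\[
J_0=\frac{\delta^2}{1+L/(t\delta^2)}.
\]
If $tJ_0\gg\log(2S)+\log\log(n/h)$, $d=o(h)$ and $dJ_0\to\infty$, then $-\log\cP_r=(1+o(1))\,dJ_0/8$. The estimator \eqref{eq_est} with $\phi=\phi^\diamond$ attains this exponent.
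\end{proposition}

The condition $tJ_0\gg\log(2S)$ is equivalent to $t\delta^2\gg\sqrt{L\log(2S)}+\log(2S)$. Under it, the factor $1+L/(h\delta^2)$ in \eqref{eq_source} is unavoidable, and the search over neighborhoods costs nothing in the exponent.

\subsection{Many Clusters}

The search has a cost when the jump is spread over many clusters. Let the $\cL_s$ be disjoint, and let $\Gamma$ consist of all vectors of length $\delta$ supported in a union of $k$ of them. Put $I(x)=x-\log(1+x)$.

\begin{proposition}[Three phases]\label{prop_many}
Suppose that $k,L\to\infty$, $t\delta^2/(kL)\to x$ and $2\log(S/k)/L\to I(x_*)$, where $x,x_*\in(0,\infty)$. Then $J(t)/\delta^2\to v(x)/x$. If $x_*\ge1$, then $v(x)=(x-x_*)_+$. If $x_*<1$, then
\[
v(x)=\begin{cases}
0,&x\le x_*,\\[2pt]
\dfrac{4x_*}{(1+x_*)^2}(x-x_*),&x_*\le x\le\dfrac{2x_*}{1-x_*},\\[8pt]
\dfrac{x^2}{1+x},&x\ge\dfrac{2x_*}{1-x_*}.
\end{cases}
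\]
Consequently, under Assumptions \ref{asm_model} and \ref{asm_regime}, $-\log\cP_r/(d\delta^2/8)\to v(x)/x$.
\end{proposition}

\begin{remark}[Value of knowing the affected clusters]
If the $k$ affected clusters are known, Proposition \ref{prop_one} gives the fraction $x/(1+x)$. This knowledge is therefore worthless for the exponent exactly when $x_*<1$ and $x\ge2x_*/(1-x_*)$. That level is more than twice the level $x_*$ at which a single cluster becomes visible. In the middle phase, the least favorable jump keeps some clusters just below $x_*$ and puts the remaining energy into the others. For example, if $x_*=1/2$ and $x=1$, the fraction is $4/9$, against $1/2$ for known clusters.
\end{remark}

\section{Multiple Breaks and Dependent Errors}\label{sec_multi}

The same aggregator can be used in a moving sum procedure. Let $Y_i=\mu_0+\sum_{k=1}^K\gamma_k\One_{i>\tau_k}+\epsilon_i$ with unknown $K$, and set $\tau_0=0$ and $\tau_{K+1}=n$. For $h\le i\le n-h$, define
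\[
\tilde V_i=\frac1{\sqrt{2h}}\Big(\sum_{l=i+1}^{i+h}Y_l-\sum_{l=i-h+1}^{i}Y_l\Big).
\]
We run Algorithm 1 of Li et al.\ (2022) with $\phi$ in place of the $\ell^2$ norm. Start from the dates at which $\phi(\tilde V_i)$ exceeds a threshold $\omega$. Record one with the largest score, delete all dates within distance $2h$ of it, and repeat until none remains. Denote the recorded dates by $\hat\tau_1<\cdots<\hat\tau_{\hat K}$.

\begin{theorem}[MOSUM for an arbitrary class]\label{thm_mosum}
Suppose that the errors are i.i.d.\ $N(0,I_p)$, all $\gamma_k\in\Gamma$, and $\tau_{k+1}-\tau_k\ge4h$ for $0\le k\le K$. Let $0<\varepsilon\le1/2$ and $J_-=J((1-\varepsilon)h/2)$. There are an aggregator and a threshold, depending only on $\Gamma$, $h$ and $\varepsilon$, such that for every $1\le k\le K$ and integer $r\ge0$,
\[
\PP(\hat K\ne K\text{ or }|\hat\tau_k-\tau_k|>r)\le C_\varepsilon e^{-(1-\varepsilon)(r+1)J_-/12}+C_\varepsilon\frac nh e^{-hJ_-/C_\varepsilon}.
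\]
For the class in Proposition \ref{prop_one}, define $J_0$ with $t=h/2$. If $hJ_0\ge C_\varepsilon\log(2S)$, the bound holds for $\phi^\diamond$ with $J_0$ in place of $J_-$.
\end{theorem}

In the last case, if $hJ_0\gg\log(nS/h)$, the largest of the $K$ dating errors is $O_\PP\{\log(2K)/J_0\}$. For temporally separated breaks and Gaussian errors, this replaces $\log^2(nS)$ in \eqref{eq_source} by $\log(2K)$. We do not claim that the constant $1/12$ is minimax. It reflects the extra noise that enters at the two ends of a moving window.

\begin{remark}[Dependence]
If the $\epsilon_i$ are i.i.d.\ $N(0,\Sigma)$ with $\Sigma$ known and nonsingular, Theorems \ref{thm_main}--\ref{thm_mosum} apply unchanged to the whitened data and the class $\Sigma^{-1/2}\Gamma$. No decay of cross-sectional correlations is needed. Suppose instead that all $np$ errors are centered and jointly Gaussian, with a known covariance whose eigenvalues lie in $[c_1,c_2]\subset(0,\infty)$. Adding independent Gaussian noise shows that $\cP_r$ lies between its values in model \eqref{eq_model} for the classes $c_1^{-1/2}\Gamma$ and $c_2^{-1/2}\Gamma$. We do not determine the exact exponent for serially dependent or non-Gaussian errors.
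\end{remark}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Addario-Berry, L., N. Broutin, L. Devroye and G. Lugosi (2010). On combinatorial testing problems. \emph{Ann. Statist.} 38, 3063--3092.

Amos, D. E. (1974). Computation of modified Bessel functions and their ratios. \emph{Math. Comp.} 28, 239--251.

Bai, J. (2010). Common breaks in means and variances for panel data. \emph{J. Econometrics} 157, 78--92.

Borell, C. (1982). Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180, 225--234.

Bou\'e, M. and P. Dupuis (1998). A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.} 26, 1641--1659.

Cai, H. and T. Wang (2023). Estimation of high-dimensional change-points under a group sparsity structure. \emph{Electron. J. Stat.} 17, 858--894.

Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. \emph{Ann. Statist.} 27, 898--924.

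Chen, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions. arXiv preprint.

Donoho, D. L., I. M. Johnstone, J. C. Hoch and A. S. Stern (1992). Maximum entropy and the nearly black object. \emph{J. R. Stat. Soc. B} 54, 41--81.

Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 42--47.

Guo, D., S. Shamai and S. Verd\'u (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 1261--1282.

Kaul, A., S. B. Fotopoulos, V. K. Jandhyala and A. Safikhani (2021). Inference on the change point under a high dimensional sparse mean shift. \emph{Electron. J. Stat.} 15, 71--134.

Korostelev, A. and O. Lepski (2008). On a multi-channel change-point problem. \emph{Math. Methods Statist.} 17, 187--197.

Li, J., L. Chen, W. Wang and W. B. Wu (2022). $\ell^2$ inference for change points in high-dimensional time series via a Two-Way MOSUM. arXiv:2208.13074.

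Lyons, T. J. and W. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 249--271.

Mossel, E., K. Oleszkiewicz and A. Sen (2013). On reverse hypercontractivity. \emph{Geom. Funct. Anal.} 23, 1062--1097.

Nagda, A. and A. S. Wein (2026). From weak to strong testing in Gaussian models. arXiv:2609.36050.

Pilliat, E., A. Carpentier and N. Verzelen (2023). Optimal multiple change-point detection for high-dimensional data. \emph{Electron. J. Stat.} 17, 1240--1315.

Puhalskii, A. and V. Spokoiny (1998). On large-deviation efficiency in statistical inference. \emph{Bernoulli} 4, 203--272.

Reale, M., C. Price and B. Robertson (2026). Sharp sparsity transitions for dating common mean breaks in panels. arXiv:2612.49789.

Soh, Y. S. and V. Chandrasekaran (2017). High-dimensional change-point estimation: combining filtering with convex optimization. \emph{Appl. Comput. Harmon. Anal.} 43, 122--147.

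Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Verzelen, N., M. Fromont, M. Lerasle and P. Reynaud-Bouret (2023). Optimal change-point detection and localization. \emph{Ann. Statist.} 51, 1586--1610.

Wang, R. and X. Shao (2023). Dating the break in high-dimensional data. \emph{Bernoulli} 29, 2879--2901.

Wang, T. and R. J. Samworth (2018). High dimensional change point estimation via sparse projection. \emph{J. R. Stat. Soc. B} 80, 57--83.
\par}

\appendix
\section{Technical Proofs}

\subsection{Some Useful Lemmas}

We use Gaussian concentration throughout: if $\psi$ is $1$-Lipschitz, then $\EE\exp[z\{\psi(Z)-\EE\psi(Z)\}]\le e^{z^2/2}$ for all real $z$.

\begin{lemma}[Fan, 1953]\label{lem_fan}
Let $H_\theta$, $\theta\in\Theta$, be concave upper semicontinuous real functions on a compact convex subset $\mathcal C$ of a Hausdorff topological vector space. Suppose that $\max_{f\in\mathcal C}\int H_\theta(f)\pi(d\theta)\ge A$ for every finitely supported probability $\pi$. Then some $f\in\mathcal C$ satisfies $H_\theta(f)\ge A$ for all $\theta$.
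\end{lemma}

\begin{lemma}[Borell, 1982; see also Mossel et al., 2013]\label{lem_borell}
Let $Z_1,Z_2$ be jointly Gaussian standard vectors with cross-covariance $\rho I_p$, $0\le\rho<1$. For all Borel sets $B_1,B_2$,
\[
\PP(Z_1\in B_1,Z_2\in B_2)\ge\{\PP(Z_1\in B_1)\PP(Z_2\in B_2)\}^{1/(1-\rho)}.
\]
\end{lemma}

For an estimator $\hat\theta=\hat\theta(\theta+Z)$, define its gain by
\[
G_\theta(\hat\theta)=\EE\{2\langle\hat\theta,\theta\rangle-|\hat\theta|^2\}=|\theta|^2-\EE|\hat\theta-\theta|^2.
\]

\begin{lemma}[Maximin gain]\label{lem_gain}
If $\Gamma$ is bounded and $\Theta=\sqrt T\Gamma$, then $\max_{\hat\theta}\inf_{\theta\in\Theta}G_\theta(\hat\theta)=TJ(T)$.
\end{lemma}

\begin{proof}
Under a prior $\pi$, the average gain is maximized by the posterior mean, with value $TJ_\pi(T)$. This proves ``$\le$''. The estimators with values in a fixed closed ball containing $\Theta$ form a weakly compact convex set in $L^2(N(0,I_p))$. On this set each $G_\theta$ is concave and norm continuous, hence weakly upper semicontinuous. Lemma \ref{lem_fan} proves ``$\ge$''.
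\end{proof}

The next inequality also follows from a convexity theorem of Chen (2023).

\begin{lemma}[Variance of a convex function]\label{lem_var}
If $f$ is smooth, convex and Lipschitz, then $\Var f(Z)\le2\{\log\EE e^{f(Z)}-\EE f(Z)\}$.
\end{lemma}

\begin{proof}
Let $B$ be a standard Brownian motion in $\RR^p$ with filtration $\mathcal F_s$. For bounded progressive $u$, the formula of Bou\'e and Dupuis (1998) gives
\[
\log\EE e^{f(B_1)}\ge\EE f\Big(B_1+\int_0^1u_s\,ds\Big)-\frac12\EE\int_0^1|u_s|^2ds.
\]
Take $u_s=\EE\{\nabla f(B_1)\mid\mathcal F_s\}$. By convexity, the first term on the right is at least $\EE f(B_1)+\EE\int_0^1|u_s|^2ds$. By the Clark--Ocone formula, $\EE\int_0^1|u_s|^2ds=\Var f(B_1)$.
\end{proof}

\begin{lemma}[Truncation of a gradient]\label{lem_trunc}
Let $f:\RR^p\to\RR$ be convex and differentiable, and let $A>0$. There is a convex $1$-Lipschitz function $\phi$ such that, for almost every $y$,
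\[
\langle\nabla\phi(y),\nabla f(y)\rangle\ge A-2(A-|\nabla f(y)|)_+.
\]
\end{lemma}

\begin{proof}
The closure of the range of $\nabla f$ is convex, being the closure of the domain of the conjugate of $f$. If $|\nabla f|\ge A$ everywhere, separation gives a unit vector $e$ with $\langle e,\nabla f\rangle\ge A$ everywhere, and we take $\phi(y)=\langle e,y\rangle$.

Otherwise $z\mapsto f(z)/A+|y-z|$ is coercive. Its minimum value $\phi(y)$ is convex and $1$-Lipschitz in $y$. At a minimizer $z$, the vector $e=\nabla f(z)/A$ is a subgradient of the norm at $y-z$. Adding the subgradient inequalities for $f/A$ and for the norm shows that $e$ is a subgradient of $\phi$ at $y$. Hence $e=\nabla\phi(y)$ for almost every $y$. If $z=y$, then $|\nabla f(y)|\le A$ and
\[
\langle e,\nabla f(y)\rangle=|\nabla f(y)|^2/A\ge2|\nabla f(y)|-A.
\]
If $z\ne y$, then $e=(y-z)/|y-z|$, and monotonicity of $\nabla f$ gives $\langle e,\nabla f(y)\rangle\ge\langle e,\nabla f(z)\rangle=A$.
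\end{proof}

For a process $(X(\sigma))_{\sigma\in\RR}$ and $u,v\ge0$, write $W(u,v)=X(-u)+X(v)-2X(0)$.

\begin{lemma}[Two-sided increments]\label{lem_ou}
Let $Z(\sigma)$ be the stationary Ornstein--Uhlenbeck process with covariance $e^{-|\sigma-\sigma'|/2}I_p$. Let $\psi$ be $1$-Lipschitz and $X(\sigma)=\psi(Z(\sigma))-\EE\psi(Z(0))$. Then
\begin{equation}\label{eq_twosided}
\EE e^{zW(u,v)}\le e^{z^2(u+v)/2}\qquad\text{for all }z\in\RR\text{ and }u,v\ge0.
\end{equation}
\end{lemma}

\begin{proof}
We use the forward--backward decomposition of Lyons and Zheng (1988). By mollification, assume that $\psi$ is smooth. Let $\mathcal A$ be the generator. It\^o's formula and reversibility give, for $a<b$,
\[
X(b)-X(a)=M_{a,b}+\int_a^b\mathcal A\psi(Z(\sigma))d\sigma,\qquad
X(a)-X(b)=\bar M_{a,b}+\int_a^b\mathcal A\psi(Z(\sigma))d\sigma.
\]
Here $M_{a,b}$ and $\bar M_{a,b}$ are increments of continuous martingales in forward and reversed time. Each has quadratic variation $\int_a^b|\nabla\psi(Z(\sigma))|^2d\sigma\le b-a$. Subtracting the two identities yields
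\[
W(u,v)=\tfrac12(M_{0,v}-M_{-u,0})+\tfrac12(\bar M_{-u,0}-\bar M_{0,v}).
\]
Each bracket is the terminal value of a continuous martingale started at zero, with quadratic variation at most $u+v$. Its moment generating function is therefore at most $e^{z^2(u+v)/2}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}[Crossing a linear boundary]\label{lem_cross}
Let $X$ be a continuous process with $\EE e^{z\{X(\sigma)-X(\sigma')\}}\le e^{z^2|\sigma-\sigma'|/2}$ for all $z,\sigma,\sigma'$. Let $\beta,\ell>0$ and $0<\eta\le1/4$.
\begin{itemize}
\item[(i)] The oscillation of $X$ over a given interval of length $\ell$ exceeds $x\sqrt\ell$ with probability at most $Ce^{-cx^2}$.
\item[(ii)] The probability that $X(\sigma)-X(0)\ge\beta|\sigma|$ for some $|\sigma|\ge\ell$ is at most $C_\eta e^{-(1-2\eta)\beta^2\ell/2}$.
\item[(iii)] If \eqref{eq_twosided} holds, the same bound applies to the probability that $W(u,v)\ge\beta(u+v)$ for some $u,v\ge0$ with $u+v\ge\ell$.
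\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6).

For (iii), divide the quadrant into squares of side $\beta^{-2}$. Consider the square with lower corner $\beta^{-2}(i,j)$, and put $N=i+j$. Let $W_0$ be the value of $W$ at this corner, and let $O$ be its oscillation over the square. A crossing in the square requires $\beta(W_0+O)\ge N$ and $N\ge\beta^2\ell-2$. By (i), $\beta O$ has a Gaussian tail with absolute constants. H\"older's inequality and \eqref{eq_twosided} give
\[
\EE e^{(1-\eta)\beta(W_0+O)}\le(\EE e^{\beta W_0})^{1-\eta}(\EE e^{\beta O/\eta})^\eta\le C_\eta e^{(1-\eta)N/2}.
\]
By Markov's inequality, the crossing has probability at most $C_\eta e^{-(1-\eta)N/2}$. There are $N+1$ squares for each $N$, and summing over $N\ge(\beta^2\ell-2)_+$ proves (iii). The same argument on the two axes $u=0$ and $v=0$ uses only the increment bound, and proves (ii).
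\end{proof}

\begin{lemma}[Uniform prior on a sphere]\label{lem_sphere}
Let $\theta$ be uniform on the sphere of radius $\sqrt a$ in $\RR^L$, where $a>0$ and $L\ge2$. Let $y=\theta+Z$ with $Z\sim N(0,I_L)$. Then $\EE|\EE(\theta\mid y)|^2\le a^2/(a+L-2)$.
\end{lemma}

\begin{proof}
Given $y$, the cosine $u$ of the angle between $\theta$ and $y$ has density proportional to $(1-u^2)^{(L-3)/2}e^{\kappa u}$, with $\kappa=\sqrt a|y|$. The posterior mean has length $\sqrt aR$, where $R=\EE(u\mid y)\in[0,1)$. Integrating the derivative of $(1-u^2)^{(L-1)/2}e^{\kappa u}$ over $[-1,1]$ gives
\[
(L-1)R=\kappa\EE(1-u^2\mid y)\le\kappa(1-R^2),
\]
which is a bound of Amos (1974). Put $z=\EE R^2/(1-\EE R^2)$. Since $x/(1-x)^2$ is convex on $[0,1)$, Jensen's inequality gives $z(1+z)\le a(a+L)/(L-1)^2$. This implies $z\le aL/(L-1)^2$, and hence $\EE R^2=z/(1+z)\le a/(a+L-2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main} (i)}

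We compare two dates through an intermediate model that lies halfway between them. Let $e_j\in\RR^n$ be the step vector $(\One_{i>j})_i$, centered and normalized to unit length. Then $V_j=\sum_ie_j(i)Y_i$, and the step vector differs from $\sqrt{t_j}e_j$ by a constant vector.

Put $T=(1+\varepsilon)t$. For $j\in\{h,h+d\}$, define $f_j=\sqrt{t_j}\,e_j+\sqrt{(T-t_j)/n}\,\One$. Since $|t_{h+d}-t|\le d\le\varepsilon^2t/2$, we have $T-t_j\ge\varepsilon t/2$. Both vectors have squared length $T$, and
\[
|f_h-f_{h+d}|^2\le d+\frac{d^2}{2\varepsilon t}\le(1+\varepsilon/4)d.
\]
Write the two vectors as $\sqrt T(e\cos\alpha\pm e'\sin\alpha)$, with $e,e'$ orthonormal and $0<\alpha<\pi/2$. Then $4T\sin^2\alpha=|f_h-f_{h+d}|^2$, so that $\sin^2\alpha\le\varepsilon^2/8$ and
\begin{equation}\label{eq_angle}
(1-\cos\alpha)T=\frac{|f_h-f_{h+d}|^2}{4(1+\cos\alpha)}\le(1+\varepsilon/2)\frac d8.
\end{equation}

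Fix a prior $\pi$. Let $P_+$, $P_-$ and $P$ be the laws of $(f(i)\gamma+\epsilon_i)_{i\le n}$ with $\gamma\sim\pi$, for $f=f_h$, $f_{h+d}$ and $\sqrt Te$ respectively. The first two are mixtures of model \eqref{eq_model} with dates $h$ and $h+d$. No estimate is within $r$ of both dates. Hence
\begin{equation}\label{eq_twopoint}
\cP_r\ge\frac12\int\min(dP_+,dP_-).
\end{equation}

Under $P$, the vectors $U=\sum_ie(i)Y_i$ and $U'=\sum_ie'(i)Y_i$ are independent, $U=\sqrt T\gamma+Z$, and $U'$ is standard Gaussian. Define the smooth, convex and Lipschitz function
\[
F(y)=\log\int\exp\{\sqrt T\langle\gamma,y\rangle-T|\gamma|^2/2\}\,\pi(d\gamma).
\]
Then $\nabla F(U)=\sqrt T\EE(\gamma\mid U)$, and
\[
X_\pm:=\log\frac{dP_\pm}{dP}=F(U\cos\alpha\pm U'\sin\alpha)-F(U).
\]
All expectations below are under $P$. The vector $U\cos\alpha\pm U'\sin\alpha$ has the law of $\sqrt T\gamma\cos\alpha+Z$. Convexity of $F$ therefore gives
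\begin{equation}\label{eq_kl}
D:=-\EE X_\pm\le(1-\cos\alpha)\sqrt T\,\EE\langle\nabla F(U),\gamma\rangle=(1-\cos\alpha)TJ_\pi(T).
\end{equation}

Given $U$, the variable $X_+$ is a convex function of $U'$. By Lemma \ref{lem_var}, Jensen's inequality and $\EE e^{X_+}=1$,
\[
\EE\Var(X_+\mid U)\le2\EE\log\EE(e^{X_+}\mid U)+2D\le2D.
\]
The variables $X_+$ and $X_-$ have the same conditional law given $U$, so $\EE|X_+-X_-|\le2\sqrt{2D}$. It follows that
\[
\int\min(dP_+,dP_-)=\EE e^{\min(X_+,X_-)}\ge e^{-D-\sqrt{2D}}\ge e^{-(1+\varepsilon/4)D-2/\varepsilon}.
\]
Combine this with \eqref{eq_angle}--\eqref{eq_kl}, use $(1+\varepsilon/4)(1+\varepsilon/2)\le1+\varepsilon$, and optimize over $\pi$. \qed

\subsection{Proof of Theorem \ref{thm_agg}}

We first give an outline. A maximin estimator points in a good direction with at least polynomially small probability. We apply it to many perturbed copies of the data and choose among the results on a small independent sample. This produces a direction that is good with high probability, and so the posterior mean is rarely short under any prior. The posterior mean is the gradient of a convex function, which we truncate. A related passage from weak to strong guarantees, for tests, is studied by Nagda and Wein (2026).

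Put $\Theta=\sqrt T\Gamma$ and $A=\sqrt{TJ(T)}$. We may assume $A\ge2$. In Steps 1--4, $\Theta_0$ is a finite subset of $\Theta$.

\textit{Step 1: a direction that is sometimes good.} Shrinking the class can only increase $J$. By Lemma \ref{lem_gain}, some $\hat\theta$ has $G_\theta(\hat\theta)\ge A^2$ for all $\theta\in\Theta_0$. Let $u=\hat\theta/|\hat\theta|$, with $u=0$ if $\hat\theta=0$. Since $2bx-b^2\le x_+^2$ for $b\ge0$, we have $\EE\langle u(\theta+Z),\theta\rangle_+^2\ge A^2$. Fix $\theta\in\Theta_0$. There is a number $y\ge A-1$, depending on $\theta$, such that
\begin{equation}\label{eq_kappa}
\kappa:=\PP\{\langle u(\theta+Z),\theta\rangle\ge y\}\ge(y+1)^{-3}.
\end{equation}
Otherwise the second moment would be at most
\[
(A-1)^2+\int_{A-1}^\infty\frac{2y\,dy}{(y+1)^{3}}\le(A-1)^2+\frac2A<A^2.
\]

\textit{Step 2: resampling.} Suppose that we observe $Y=(1+\eta)\theta+Z$. Rotating the pair formed by $Y$ and an auxiliary standard Gaussian vector gives
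\[
Y^{(1)}=\sqrt{1+\eta}\,\theta+Z_1,\qquad Y^{(2)}=\sqrt{\eta(1+\eta)}\,\theta+Z_2,
\]
where $Z_1,Z_2$ are independent standard Gaussian vectors. Draw further independent standard Gaussian vectors $\xi_j$ and uniform signs $\zeta_j$, $j\ge1$. Set
\[
U_j=\frac{Y^{(1)}+\sqrt\eta\,\xi_j}{\sqrt{1+\eta}},\qquad w_j=\zeta_ju(\zeta_jU_j).
\]
Each $U_j-\theta$ is standard Gaussian. Its correlation with $Z_1$ is $\rho=(1+\eta)^{-1/2}$, and $1-\rho\ge\eta/4$. Let $q=\PP\{\langle u(U_1),\theta\rangle\ge y\mid Z_1\}$. By Lemma \ref{lem_borell}, for $x\ge0$,
\[
e^{-x}\ge\PP\{q\le e^{-x},\ \langle u(U_1),\theta\rangle\ge y\}\ge\{\kappa\,\PP(q\le e^{-x})\}^{1/(1-\rho)}.
\]
Thus $\PP(q\le e^{-x})\le\min(1,e^{-\eta x/4}/\kappa)$, and integration gives $\EE\log(1/q)\le(4/\eta)\{1+\log(1/\kappa)\}$.

Let $N$ be the first index with $\langle w_N,\theta\rangle\ge y$. Given $Z_1$, it is geometric with mean at most $2/q$. By Jensen's inequality and \eqref{eq_kappa},
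\begin{equation}\label{eq_logN}
\EE\log(N+1)\le\EE\log(3/q)\le C\eta^{-1}\log(y+1).
\end{equation}

\textit{Step 3: selection.} Let $w$ be the first $w_j$ that maximizes $\langle w_j,Y^{(2)}\rangle-2\sqrt{\log(j+1)}$. The maximum exists because $|w_j|\le1$. This rule uses neither $\theta$ nor $y$. Put
\[
M=\sup_j\big\{\langle w_j,Z_2\rangle-2\sqrt{\log(j+1)}\big\}_+.
\]
Since $Z_2$ is independent of $(w_j)$, a union bound gives $\PP(M>x)\le\sum_j(j+1)^{-2}e^{-x^2/2}\le e^{-x^2/2}$. Comparing $w$ with $w_N$, we obtain
\[
\sqrt{\eta(1+\eta)}\,(y-\langle w,\theta\rangle)\le M+|\langle w_N,Z_2\rangle|+2\sqrt{\log(N+1)}.
\]
By \eqref{eq_logN}, the shortfall $\Delta=(y-\langle w,\theta\rangle)_+$ satisfies $\EE\Delta^2\le C\eta^{-2}\log(y+1)$. We distinguish two cases.
\begin{itemize}
\item If $y\le2A$, then $(A-\langle w,\theta\rangle)_+\le1+\Delta$, whose mean is at most $C\eta^{-1}\sqrt{\log A}$.
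\item If $y>2A$, then $(A-\langle w,\theta\rangle)_+\le(\Delta-y/2)_+\le\Delta^2/(2y)$, whose mean is at most $C\eta^{-2}(\log A)/A$.
\end{itemize}
Both bounds are at most $\eta A$ once $A^2/\log A\ge C\eta^{-4}$. This follows from $A^2\ge C_0\eta^{-5}$ for a large $C_0$. Hence
\begin{equation}\label{eq_boost}
\EE(A-\langle w,\theta\rangle)_+\le\eta A.
\end{equation}
Negating $\theta$, $Z_1$, $Z_2$ and all $\xi_j,\zeta_j$ negates every $w_j$ and leaves the selected index unchanged. So \eqref{eq_boost} holds for all $\theta\in\Theta_0\cup(-\Theta_0)$.

\textit{Step 4: a convex function for each prior.} Let $\pi$ be a prior on $\Theta_0\cup(-\Theta_0)$. Put $\lambda=1+\eta$ and $m(Y)=\EE(\theta\mid Y)$. Given $Y$ and the auxiliary variables, the mean of $\langle w,\theta\rangle$ is $\langle w,m(Y)\rangle\le|m(Y)|$. Jensen's inequality and \eqref{eq_boost} give $\EE(A-|m(Y)|)_+\le\eta A$. Moreover, $m$ is the gradient of the convex function
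\[
f(z)=\lambda^{-1}\log\int\exp\{\lambda\langle\theta,z\rangle-\lambda^2|\theta|^2/2\}\,\pi(d\theta).
\]
Lemma \ref{lem_trunc} therefore provides a convex $1$-Lipschitz $\phi$ with
\begin{equation}\label{eq_prior}
\EE\langle\nabla\phi(Y),\theta\rangle=\EE\langle\nabla\phi(Y),m(Y)\rangle\ge(1-2\eta)A.
\end{equation}

\textit{Step 5: one function for all jumps.} The convex $1$-Lipschitz functions that vanish at the origin form a convex set, which is compact under locally uniform convergence. On this set, the functional
\[
H_\theta(\phi)=\EE\langle\nabla\phi(\lambda\theta+Z),\theta\rangle=\EE\{\phi(\lambda\theta+Z)\langle Z,\theta\rangle\}
\]
is linear, and it is continuous by dominated convergence. Since $\Theta_0$ was arbitrary, \eqref{eq_prior} verifies the hypothesis of Lemma \ref{lem_fan} on $\Theta\cup(-\Theta)$. Thus one $\phi$ has $H_\theta(\phi)\ge(1-2\eta)A$ for all such $\theta$. Replacing $\phi(z)$ by $\{\phi(z)+\phi(-z)\}/2$ preserves these inequalities and gives an aggregator. For $\theta=\sqrt T\gamma$, we have $H_\theta(\phi)=\sqrt Tg_\gamma'((1+\eta)\sqrt T)$. Since $g_\gamma'$ is nondecreasing, the theorem follows. \qed

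\subsection{Proofs of Proposition \ref{prop_date} and Theorem \ref{thm_main} (ii)}

\begin{proof}[Proof of Proposition \ref{prop_date}]
For real $x\in[h,n-h]$, let $\sigma_x=\log\{x/(n-x)\}-\log\{\tau/(n-\tau)\}$. These values fill an interval of length at most $2\log(n/h)$. For $i\le j$,
\[
\langle e_i,e_j\rangle=\sqrt{\frac{i(n-j)}{j(n-i)}}=e^{-|\sigma_i-\sigma_j|/2}.
\]
We may therefore write $V_i=\rho_i\lambda_*\gamma+Z(\sigma_i)$, where $\rho_i=e^{-|\sigma_i|/2}$ and $Z(\cdot)$ is the process in Lemma \ref{lem_ou}. Put
\[
D=a\lambda_*,\qquad\lambda_1=(1-\eta)\lambda_*,\qquad X^\lambda(\sigma)=\phi(\lambda\gamma+Z(\sigma))-g_\gamma(\lambda),\qquad X=X^{\lambda_*}.
\]
Let $E$ be the event that $|X^\lambda(\sigma_i)|\le\eta^2D/2$ for all $i$ and all $\lambda\in\{0,\lambda_1,\lambda_*\}$. Cover the range of $\sigma$ by unit intervals. Gaussian concentration and Lemmas \ref{lem_ou} and \ref{lem_cross} (i) give
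\[
\PP(E^c)\le C\log(n/h)e^{-c\eta^4D^2},\qquad D^2\ge3ha^2/4.
\]
We now work on $E$.

Suppose first that $\rho_i\le1-\eta$. By convexity along the ray, and since $g_\gamma(0)\le g_\gamma(\lambda_1)$, we have $Q_i\le g_\gamma(\lambda_1)+\eta^2D/2$. By \eqref{eq_secant}, $Q_\tau\ge g_\gamma(\lambda_1)+\eta D-\eta^2D/2$. Hence
\begin{equation}\label{eq_far}
Q_i<Q_\tau\qquad\text{if }\rho_i\le1-\eta.
\end{equation}
Suppose next that $\rho_i>1-\eta$. Convexity gives
\[
Q_i\le\phi(\lambda_*\gamma+Z(\sigma_i))-\frac{1-\rho_i}{\eta}\big\{\phi(\lambda_*\gamma+Z(\sigma_i))-\phi(\lambda_1\gamma+Z(\sigma_i))\big\},
\]
and the expression in braces is at least $\eta(1-\eta)D$. Hence
\begin{equation}\label{eq_near}
Q_i-Q_\tau\le X(\sigma_i)-X(0)-(1-\eta)D(1-\rho_i)\qquad\text{if }\rho_i>1-\eta.
\end{equation}
Here $1-\rho_i\ge\rho_i\log(1/\rho_i)\ge(1-\eta)|\sigma_i|/2$. So the subtracted term is at least $\beta|\sigma_i|$, where $\beta=(1-\eta)^2D/2$.

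If the set $\{i:Q_i\ge Q_\tau\}$ fits into a window of $d$ consecutive integers, the minimum in \eqref{eq_est} is below $Q_\tau$, which forces $|\hat\tau-\tau|\le r$. An error therefore requires dates $i\le\tau\le j$ with $j-i\ge d$ and $Q_i,Q_j\ge Q_\tau$. Put $u=-\sigma_i$ and $v=\sigma_j$. By \eqref{eq_far}, $\rho_i$ and $\rho_j$ exceed $1-\eta$. Adding \eqref{eq_near} for $i$ and $j$ gives $W(u,v)\ge\beta(u+v)$.

It remains to bound $u+v$ from below. The derivative of $\sigma_x$ is $1/t_x$, and that of $\log t_x$ is at most $1/t_x$ in absolute value. Thus $t_x\le t_\tau e^{|\sigma_x|}\le t_\tau(1-\eta)^{-2}$ on $[i,j]$, and
\[
u+v=\int_i^j\frac{dx}{t_x}\ge\ell:=(1-\eta)^2\frac{d}{t_\tau}.
\]
Since $\beta^2\ell/2=(1-\eta)^6da^2/8$, Lemmas \ref{lem_ou} and \ref{lem_cross} (iii) complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main} (ii)]
Take $\eta=\varepsilon/12$ and $T=(1-\varepsilon)t$. If $TJ_-<C_0\eta^{-5}$, the second term of the bound exceeds one for a large $C_\varepsilon$. Otherwise take the aggregator of Theorem \ref{thm_agg}. Since $(1+\eta)\sqrt T\le(1-\eta)\sqrt t\le(1-\eta)\sqrt{t_\tau}$, condition \eqref{eq_secant} holds for all $\gamma$ and $\tau$ with $a=(1-2\eta)\sqrt{J_-}$. Apply Proposition \ref{prop_date} and use $(1-8\eta)(1-2\eta)^2\ge1-\varepsilon$.
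\end{proof}

\subsection{Proofs of Corollaries \ref{cor_risk} and \ref{cor_where}}

\begin{proof}[Proof of Corollary \ref{cor_risk}]
By \eqref{eq_pyth} and Theorem \ref{thm_main} (i), the upper limit of the ratio is at most $(1+\varepsilon)\{1-\varrho(1+\varepsilon)\}$ for every small $\varepsilon$. This suffices if $\varrho(1)=1$. Otherwise $J_-$ has order $\delta^2$ for small $\varepsilon$. By Assumption \ref{asm_regime}, the second term in Theorem \ref{thm_main} (ii) is then eventually smaller than the first. So the lower limit is at least $(1-\varepsilon)\{1-\varrho(1-\varepsilon)\}$. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_where}]
We have $\cR=\vartheta^2\cM$, so the limit follows from Corollary \ref{cor_risk}. By Lemma \ref{lem_fan}, applied to $[0,1]^p$-valued rules, $\cM$ and $\cH$ are the suprema of the corresponding Bayes risks. If $q_j$ is the posterior probability that $j\in\cL_s$, these risks are $\EE\sum_jq_j(1-q_j)$ and $\EE\sum_j\min(q_j,1-q_j)$. Hence $\cM\le\cH\le2\cM$, which proves the last assertion.
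\end{proof}

\subsection{Proofs of Propositions \ref{prop_one} and \ref{prop_many}}

\begin{proof}[Proof of Proposition \ref{prop_one}]
The uniform prior on the sphere in one neighborhood and Lemma \ref{lem_sphere} give $J(T)\le T\delta^4/(T\delta^2+L-2)$. Since $t\delta^2\ge tJ_0\to\infty$, we obtain $J_+\le(1+\varepsilon+o(1))J_0$. Theorem \ref{thm_main} (i), with $\varepsilon\to0$, then gives $-\log\cP_r\le(1+o(1))dJ_0/8$.

For the converse, put $b(\lambda)=\sqrt{L+\lambda^2\delta^2}$. The norm of $\lambda\gamma+Z$ over each neighborhood is $1$-Lipschitz in $Z$. Its second moment is at most $b(\lambda)^2$, with equality for a neighborhood that supports $\gamma$. By Gaussian concentration, the response of $\phi^\diamond$ satisfies
\[
b(\lambda)-1\le g_\gamma(\lambda)\le b(\lambda)+\sqrt{2\log S}.
\]
Also $b'(\lambda)\ge(1-\eta)\sqrt{J_0}$ for $\lambda\ge(1-\eta)\sqrt t$. Therefore \eqref{eq_secant} holds for every $\lambda_*\ge\sqrt t$, with $a=(1-2\eta)\sqrt{J_0}$, as soon as
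\begin{equation}\label{eq_logS}
\eta^2\sqrt{tJ_0}\ge1+\sqrt{2\log S}.
\end{equation}
For fixed $\eta$ this eventually holds, and the second term in Proposition \ref{prop_date} is negligible. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_many}]
Let $v_0(z)=z^2(1+z)^{-1}\One_{z\ge x_*}$ for $z\ge0$. For $z>x_*$,
\[
\frac{z-x_*}{v_0(z)}=1+\frac{1-x_*}{z}-\frac{x_*}{z^2}.
\]
If $x_*\ge1$, the supremum of this ratio is $1$, approached as $z\to\infty$. If $x_*<1$, it is $(1+x_*)^2/(4x_*)$, attained at $z=2x_*/(1-x_*)$. Since $z^2/(1+z)$ is convex, $v$ is the greatest convex minorant of $v_0$, and $v(x)$ is the infimum at $x$ of the chords of $v_0$. We work with $\theta=\sqrt t\gamma$ and show that $tJ(t)/(kL)\to v(x)$. We use Cram\'er's theorem in the form $\PP\{\chi^2_L>L(1+z)\}=e^{-L\{I(z)+o(1)\}/2}$ for $z>0$.

\textit{Upper bound.} Form $k$ disjoint groups of $\lfloor S/k\rfloor$ clusters. In one group, choose a cluster uniformly, and draw $\theta$ on it uniformly from the sphere of squared radius $L(z+o(1))$. Let $m$ be the posterior mean on this group. Revealing the chosen cluster can only increase $\EE|m|^2$. Lemma \ref{lem_sphere} thus gives $\EE|m|^2\le Lz^2/(1+z)+o(L)$.

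If $z<x_*$, choose $z'\in(z,x_*)$. With probability tending to one, the squared norm of the data on the chosen cluster is below $L(1+z')$. The number of other clusters in the group that exceed this level tends to infinity in probability. The posterior weight of a cluster increases with the norm of its data, so the weight $\hat q$ of the chosen cluster tends to zero in probability. Hence $\EE|m|^2=\EE\langle m,\theta\rangle\le L(z+o(1))\EE\hat q=o(L)$.

In both cases $\EE|m|^2\le Lv_0(z)+o(L)$. Now let $x=\alpha z_1+(1-\alpha)z_2$ with $z_1,z_2>0$ and $\alpha\in[0,1]$. Use level $z_1$ in $\lfloor\alpha k\rfloor$ groups and level $z_2$ in the others, independently. Rescale by a factor $1+o(1)$ so that $|\theta|^2=t\delta^2$. The contributions of the groups add, so
\[
\limsup\frac{tJ(t)}{kL}\le\alpha v_0(z_1)+(1-\alpha)v_0(z_2).
\]
Taking the infimum over chords gives $v(x)$.

\textit{Lower bound.} Fix $\eta>0$. On a cluster with data $y=\theta+Z\in\RR^L$, use a thresholded James--Stein rule, a variant of the block rule of Cai (1999):
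\[
\hat\theta=by,\qquad b=\Big(1-\frac L{|y|^2}\Big)\One\{|y|^2>L(1+x_*+\eta)\}.
\]
Write $|\theta|^2=Lz$ on this cluster. Direct expansion gives
\[
2\langle\hat\theta,\theta\rangle-|\hat\theta|^2=b\{Lz-(|Z|^2-L)\}.
\]
Since $0\le b\le1$, the gain is always at least $-\sqrt{2L}$.

Suppose that $z>x_*+2\eta$. By Stein's formula and Jensen's inequality, for $L\ge5$ the rule without the indicator has risk
\[
L-L(L-4)\EE|y|^{-2}\le\frac{Lz}{1+z}+4.
\]
The indicator adds at most $Lz\,\PP(b=0)\le2z(1+2z)/(z-x_*-\eta)^2$, by Chebyshev's inequality. This is bounded uniformly in $z>x_*+2\eta$ and $L$. So the gain is at least $Lz^2/(1+z)-O(1)$.

Finally, the clusters with $\theta=0$ have a total gain of at least
\[
-S\,\EE\big[|Z|^2\One\{|Z|^2>L(1+x_*+\eta)\}\big]=-SL\,\PP\{\chi^2_{L+2}>L(1+x_*+\eta)\}=-o(kL).
\]
Let $v_\eta$ be $v$ with $x_*+2\eta$ in place of $x_*$. Choose $k$ clusters that cover the support of the jump, and let $z_1,\ldots,z_k$ be their levels. The average level tends to $x$. Uniformly over $\Gamma$, the total gain is at least
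\[
L\sum_{j=1}^kv_\eta(z_j)-o(kL)\ge kL\,v_\eta(x)-o(kL),
\]
by convexity. Lemma \ref{lem_gain} gives $\liminf tJ(t)/(kL)\ge v_\eta(x)$, and $v_\eta(x)\to v(x)$ as $\eta\to0$.

The same argument shows that $J(ut)/\delta^2\to v(ux)/(ux)$ for every $u>0$. This limit is continuous in $u$, so Corollary \ref{cor_risk} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm_mosum}}

Put $\eta=\varepsilon/12$, $\lambda_*=\sqrt{h/2}$, $a=(1-2\eta)\sqrt{J_-}$ and $D=a\lambda_*$. As in the proof of Theorem \ref{thm_main} (ii), either the claim is trivial or Theorem \ref{thm_agg} gives an aggregator that satisfies \eqref{eq_secant} on $\Gamma$. For the last assertion, \eqref{eq_logS} gives the same conclusion for $\phi^\diamond$ and $J_0$. Set $\omega=\EE\phi(Z)+\eta D/2$.

Let $N_k=\{i:|i-\tau_k|<h\}$. For $i\in N_k$, the mean of $\tilde V_i$ is $\rho_i\lambda_*\gamma_k$, where now $\rho_i=1-|i-\tau_k|/h$. Outside these sets the mean is zero. The noise can be represented by a standard Brownian motion $B$ as
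\[
\tilde Z(x)=(2h)^{-1/2}\{B(x+h)-2B(x)+B(x-h)\}.
\]
Each $\tilde Z(x)$ is standard Gaussian. The sum and the difference of $\tilde Z(x)$ and $\tilde Z(x')$ are independent, and the difference has covariance at most $(3|x-x'|/h)I_p$. We use the conditioning argument of Reale et al.\ (2026, Lemma 4.1). For a $1$-Lipschitz $\psi$ and given the sum, $\psi(\tilde Z(x))-\psi(\tilde Z(x'))$ is an odd $1$-Lipschitz function of the difference. By Gaussian concentration, $\psi(\tilde Z(x))$ satisfies the increment hypothesis of Lemma \ref{lem_cross} in the time scale $\sigma=3x/h$.

Let $E$ be the event on which the following variables all lie within $\eta^2D/2$ of their means: $\phi(\tilde Z(i))$ for all $i$, and $\phi(\lambda\gamma_k+\tilde Z(i))$ for all $k$, $i\in N_k$ and $\lambda\in\{(1-\eta)\lambda_*,\lambda_*\}$. Covering the time axis by intervals of length $h$ and using $K\le n/h$, we get
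\[
\PP(E^c)\le C(n/h)e^{-c\eta^4D^2}.
\]

On $E$, no date outside $\bigcup_kN_k$ exceeds $\omega$, while \eqref{eq_secant} shows that every $\tau_k$ does. Each $N_k$ has diameter less than $2h$, and distinct $N_k$ are more than $2h$ apart. Hence $\hat K=K$, and $\hat\tau_k$ maximizes the score over $N_k$.

The derivations of \eqref{eq_far} and \eqref{eq_near} apply on $E$ with the present $\rho_i$. Set $\sigma_i=3(i-\tau_k)/h$, so that the subtracted term in \eqref{eq_near} equals $\beta|\sigma_i|$ with $\beta=(1-\eta)D/3$. On $E$, the event $|\hat\tau_k-\tau_k|>r$ thus implies the crossing event of Lemma \ref{lem_cross} (ii) with $\ell=3(r+1)/h$. Finally,
\[
(1-2\eta)\frac{\beta^2\ell}2=(1-2\eta)(1-\eta)^2\frac{(r+1)a^2}{12}\ge(1-\varepsilon)\frac{(r+1)J_-}{12},
\]
which completes the proof. \qed

\end{document}
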